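\documentclass[letterpaper,10pt]{article}
\usepackage[textwidth=16cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\bar{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On the Critical Stepsize of the Distributed Block Proximal Method\\
for Smooth Problems on Undirected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

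\begin{abstract}
We determine how far the linear rate of the Distributed Block Proximal Method can be improved by enlarging its stepsize. We consider the Euclidean method with exact gradients, symmetric weights, a common stepsize and uniform sampling of $B$ blocks, on unconstrained strongly convex problems whose block Lipschitz constants are at most one. Up to constants that depend only on the network, the worst-case threshold between linear convergence to an equilibrium and exponential growth of the expected cost is $\lambda+\sqrt{\lambda^2+1/B}$, where $\lambda$ is the smallest eigenvalue of the weight matrix. Hence the gain in worst-case rate over sending whole vectors has order $1$, $\sqrt B$ or $B$, according as $\lambda$ is negative, zero or positive. For $\lambda<0$ we find the exact constant in the threshold as $B\to\infty$. For $\lambda=0$ the obstruction is nonlinear: the method converges on all quadratic problems for stepsizes up to $1$, yet it diverges in expectation on an explicit non-quadratic problem at stepsizes of order $1/\sqrt B$.
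\end{abstract}

\section{Introduction}
In the Distributed Block Proximal Method of Farina and Notarstefano~\cite{FN21}, each agent averages the estimates of its neighbors and then updates and transmits one of $B$ blocks. For $m$-strongly convex costs, the bound in~\cite{FN20} decays with factor $c=1-\pi\alpha m$ in the Euclidean case, where $\alpha$ is the stepsize and $\pi\le 1/B$ is the probability of updating a given block. Remark~1 of~\cite{FN20} points to an advantage on narrow channels: the method makes $B$ updates in the time that a full-vector method makes one. At equal stepsizes, however, the factor $\pi$ cancels this advantage, so any gain in the order of the rate must come from a larger stepsize. The bound in~\cite{FN20} does not tell how large. It admits every $\alpha\le1/m$, but it carries an additive error involving a global bound on the subgradients, which is infinite on $\R^n$. This paper finds the largest usable stepsize for smooth problems, and with it the best rate.

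For a single agent the answer is classical~\cite{Nes12}. If the block Lipschitz constants are one, the global constant $L$ can be of order $B$, and random block descent admits $\alpha=1$ while gradient descent needs $\alpha<2/L$. On a network, the range $\alpha<2/L$ is covered by the theory of randomly swept contractions~\cite{CP19}, and we know of no earlier convergence guarantee for this method beyond it. Coordinate-descent diffusion is analyzed in~\cite{WZYS18} for sufficiently small stepsizes. Gains from independent block sampling and from smoothness matrices are proved in~\cite{MHR19,SHR21}, for different algorithms that use a central server.

Our contribution concerns the unconstrained Euclidean method with exact gradients, uniform sampling and a common stepsize. For every connected network with symmetric weights, we show that the critical stepsize is
\begin{equation}\label{eq:psi}
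\psi\triangleq\lambda+\sqrt{\lambda^2+1/B}
\end{equation}
up to explicit constants that depend only on the network, where $\lambda$ is the smallest eigenvalue of the weight matrix (Theorem~\ref{thm:main}). This has order $1/B$, $1/\sqrt B$ or $1$ according to the sign of $\lambda$. For $\lambda<0$ the threshold is asymptotically $(1+1/|\lambda|)/L$ as $B\to\infty$ (Theorem~\ref{thm:exact}). For exact averaging among $N\le B/8$ agents it is $\sqrt{N/B}$ up to absolute constants (Proposition~\ref{prop:complete}). The middle regime cannot be detected on quadratic problems, all of which tolerate $\alpha=1$ when $\lambda\ge0$ (Proposition~\ref{prop:quad}). It is due to two costs whose gradients turn the sampling noise into opposite forces, which in turn produce more noise.

A gap between quadratic and general costs is known for the heavy-ball method~\cite{LRP16}. Here the ratio of the two stepsize thresholds is unbounded. Our convergence proof uses Zames--Falb multipliers~\cite{ZF68} with exponential weights, as in~\cite{LRP16}; see~\cite{ZBLG20} for such constraints under multiplicative noise. The additional idea is to place the sampling noise inside the comparison points of the multiplier, so that its cost is governed by the block Lipschitz constant instead of $L$.

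\section{Set-up and preliminaries}
\subsection{Notation, definitions and preliminary results}
The space $\R^n$ is split into $B\ge2$ blocks of arbitrary sizes, and $v_\ell$ is block $\ell$ of $v$. Norms are Euclidean, $\one$ is the all-ones vector, $e_i$ is a coordinate vector, and $\lambda_\pm=\max\{\pm\lambda,0\}$. An $N\times N$ matrix acts on a stack $x=(x_1,\dots,x_N)$ of vectors of $\R^n$ through its Kronecker product with $I_n$. A differentiable function $\varphi$ is \emph{block $M$-smooth} if $\|\nabla_\ell\varphi(v+d)-\nabla_\ell\varphi(v)\|\le M\|d\|$ for every $\ell$, every $v$, and every $d$ supported on block $\ell$.

\begin{lemma}\label{lem:prelim}
Let $\varphi$ be convex and block $M$-smooth.
\begin{enumerate}[label=(\roman*)]
\item The gradient of $\varphi$ is $MB$-Lipschitz, and for all $a,b$,
\[
\varphi(b)\ge\varphi(a)+\ip{\nabla\varphi(a)}{b-a}+\tfrac1{2MB}\|\nabla\varphi(a)-\nabla\varphi(b)\|^2 .
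\]
\item If each realization of the bounded random vector $d$ is supported on one block, then $\E\varphi(a+d-\E d)\le\varphi(a)+\frac M2\E\|d\|^2$ for all $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) combines~\cite[Lemma~2]{Nes12} and~\cite[Theorem~2.1.5]{Nes04}. For (ii), put $b=a-\E d$. Block smoothness gives $\E\varphi(b+d)\le\varphi(b)+\ip{\nabla\varphi(b)}{\E d}+\frac M2\E\|d\|^2$. By convexity, the first two terms add up to at most $\varphi(a)$.
\end{proof}

\subsection{Distributed optimization set-up}
A network of $N\ge2$ agents minimizes $f=\sum_{i=1}^Nf_i$ over $\R^n$. The optimal value is $f^\star$. We fix $m\in(0,1/6]$ throughout.

\begin{assumption}[Problem structure]\label{ass:problem}
Each $f_i$ is $m$-strongly convex and block $1$-smooth.
\end{assumption}
The function $f_i-\frac m2\|\cdot\|^2$ is then convex and block $(1-m)$-smooth, so $\nabla f_i$ is Lipschitz with constant
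\[
L\triangleq m+(1-m)B .
\]

\begin{assumption}[Communication structure]\label{ass:network}
The weight matrix $W$ is symmetric, nonnegative and stochastic, its graph is connected, and $\eta\triangleq\min_iw_{ii}>0$.
\end{assumption}
Let $\lambda\in(-1,1)$ be the smallest eigenvalue of $W$ and $\lambda_2<1$ the second largest. We set
\[
g\triangleq\min\{1,1-\lambda_2\},\qquad \chi\triangleq\max_i\|We_i\|^2\le1,\qquad \Gamma\triangleq3\cdot10^4N/\eta^2 .
\]
The number $\psi$ in~\eqref{eq:psi} satisfies $2\lambda_+<\psi<3$ and
\begin{equation}\label{eq:psi2}
B\psi(\psi-2\lambda)=1 .
\end{equation}
We have not tried to optimize numerical constants.

\section{Distributed Block Proximal Method}
With Euclidean proximal mappings and stepsize $\alpha>0$, the method of~\cite{FN21,FN20} runs as follows from a deterministic $x(0)$. At round $t$, each awake agent $i$ draws a block $\ell_i(t)$ and sets
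\begin{equation}\label{eq:alg}
y_i(t)=\sum_{j}w_{ij}x_j(t),\qquad
x_{i,\ell}(t+1)=\begin{cases}y_{i,\ell}(t)-\alpha\nabla_\ell f_i(y_i(t)),&\ell=\ell_i(t),\\ x_{i,\ell}(t),&\text{otherwise.}\end{cases}
\end{equation}
It then transmits the new block. An idle agent keeps its estimate.

\begin{assumption}[Random variables]\label{ass:random}
Each agent is awake with probability $p\in(0,1]$ and draws its block uniformly. All draws are independent.
\end{assumption}
Assumptions~\ref{ass:problem}--\ref{ass:random} are in force from now on. Put $\pi=p/B\le1/2$, $\mu=\alpha m$, $c=1-\pi\mu$ and $\bx=\frac1N\sum_ix_i$. For a state $x$, let $y=Wx$ and define the \emph{residual}
\[
r_i=y_i-\alpha\nabla f_i(y_i)-x_i .
\]
The state is an \emph{equilibrium} if $r=0$. The increment $d_i(t)=x_i(t+1)-x_i(t)$ is either zero or one block of $r_i(t)$. Writing $\xi_i=d_i-\pi r_i$, and $\E_t$ for expectation given the draws before round $t$, we have
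\begin{equation}\label{eq:noise}
x(t+1)=x(t)+\pi r(t)+\xi(t),\qquad \E_t\|d_i\|^2=\pi\|r_i\|^2,\qquad \E_t\|\xi_i\|^2=\pi(1-\pi)\|r_i\|^2 .
\end{equation}
Given those draws, the $\xi_i(t)$ are independent and centered. When the time index is omitted, a superscript $+$ denotes the next round.

\begin{definition}
The stepsize $\alpha$ is \emph{safe} if every problem satisfying Assumption~\ref{ass:problem} has an equilibrium $x^\circ$ and a constant $K$ such that
\begin{equation}\label{eq:safe}
\E\|x(t)-x^\circ\|^2\le Kc^t\|x(0)-x^\circ\|^2\qquad\text{for all $t$ and $x(0)$}.
\end{equation}
It is \emph{divergent} if $\E f(\bx(t))-f^\star$ tends to infinity exponentially fast for some $x(0)$ and some problem satisfying Assumption~\ref{ass:problem}, with scalar blocks and with every $f_i$ minimized at the origin.
\end{definition}
The factor $c$ in~\eqref{eq:safe} is the one in~\cite{FN20}. If~\eqref{eq:safe} holds and the $f_i$ share a minimizer, then every $x_i^\circ$ equals that minimizer. Otherwise $x^\circ$ has the usual constant-stepsize bias, since it is a fixed point of the full-vector iteration.

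By~\eqref{eq:noise}, $\E\|\bx(t+1)\|^2\ge\frac{\pi}{2N^2}\E\|r(t)\|^2$. Since $f$ is strongly convex, to prove divergence it suffices to show that $\E\|r(t)\|^2$ grows exponentially.

\section{Algorithm analysis and critical stepsize}
We first treat quadratic costs. We then construct the nonlinear example, prove a matching convergence criterion, and combine the two. For $v\in\R^B$ we write $s(v)=\one^\top v$.

\subsection{Quadratic costs}
\begin{lemma}\label{lem:quaddiv}
The stepsize $\alpha$ is divergent if (i) $\lambda<0$ and $\alpha L>1+1/|\lambda|$, or (ii) $\alpha>4/\eta$.
\end{lemma}
\begin{proof}
(i) Take $f_i(v)=\frac m2\|v\|^2+\frac{1-m}2s(v)^2$. Then $r=-Ax$ for a matrix $A$. If $W\theta=\lambda\theta$, then $\theta\otimes\one$ is an eigenvector of $A$ with eigenvalue $a=1-\lambda+\alpha L\lambda<0$. Starting there, $\E r(t)=-a(1-\pi a)^tx(0)$ grows exponentially.

(ii) Take $f_i(v)=\frac12\|v\|^2$, so that $r=-Ax$ with $A=I+(\alpha-1)W$. If $A$ has a negative eigenvalue, argue as in (i). Otherwise let $V=\ip x{Ax}\ge0$. Since $A_{ii}\ge\alpha\eta$, equation~\eqref{eq:noise} gives
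\[
\E_tV^+=V-2\pi\|r\|^2+\pi^2\ip r{Ar}+\pi(1-\pi)\sum_iA_{ii}\|r_i\|^2\ge V+\pi\Big(\frac{\alpha\eta}2-2\Big)\|r\|^2 .
\]
Also $\|r\|^2\ge a_0V$, where $a_0$ is the least positive eigenvalue of $A$. So $\E V$ and $\E\|r\|^2$ grow exponentially when $V(0)>0$.
\end{proof}

When $\lambda\ge0$, quadratic costs impose no restriction that depends on $B$.

\begin{proposition}\label{prop:quad}
Let $\lambda\ge0$ and $\alpha\le1$. If all $f_i$ are quadratic, possibly with different Hessians, then an equilibrium exists and~\eqref{eq:safe} holds.
\end{proposition}
\begin{proof}
Let $U=\alpha\operatorname{diag}(\nabla^2f_1,\dots,\nabla^2f_N)$, $S=I-U$, $A=I-SW$ and $P=I-S/2=(I+U)/2$. Expanding the products gives
\begin{equation}\label{eq:identity}
AP+PA^\top-AA^\top=U+S\big(\tfrac12(W+W^\top)-WW^\top\big)S\succeq U\succeq\mu P .
\end{equation}
The first inequality uses $0\preceq W\preceq I$, and the second uses $U\succeq\mu I$ and $\mu\le1$. By~\eqref{eq:identity}, $A^\top$ has trivial kernel. Since $r+Ax$ is constant, an equilibrium exists and $r=-A(x-x^\circ)$.

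Let $\Pi$ be the orthogonal projection onto the blocks updated in a round, so that $r^+=(I-A\Pi)r$ and $\E\Pi=\pi I$. The matrix $P$ does not couple different agents, and each agent updates at most one block. Hence $\Pi P\Pi\preceq\frac{1+\alpha}2\Pi\preceq\Pi$, and
\[
\E[(I-A\Pi)P(I-A\Pi)^\top]\preceq P-\pi(AP+PA^\top-AA^\top)\preceq cP .
\]
Induction gives $\E[r(t)r(t)^\top]\preceq2\|r(0)\|^2c^tP$, which implies~\eqref{eq:safe}.
\end{proof}

\subsection{Losing stability}
Consider the norm $q(v)=\sqrt{\|v\|^2+s(v)^2}$ on $\R^B$ and the functions
\begin{equation}\label{eq:example}
\varphi_\sigma(v)=\tfrac16q(v)^2+\tfrac\sigma{18}s(v)q(v),\qquad\sigma\in\{-1,0,1\}.
\end{equation}
The idea is easiest to see for two agents that average exactly and hold $\varphi_1$ and $\varphi_{-1}$. They push every coordinate in opposite directions, by an amount of order $\alpha\|\bx\|$. The pushes cancel in the mean, but the agents apply them to different coordinates. Over $B$ rounds this adds a variance of order $\alpha^2B\|\bx\|^2$, which makes the next pushes larger. The following three lemmas turn this into a proof for every network.

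\begin{lemma}\label{lem:functions}
Each $\varphi_\sigma$ satisfies Assumption~\ref{ass:problem} with scalar blocks and is minimized at the origin. Moreover,
\begin{equation}\label{eq:push}
\one^\top\nabla\varphi_\sigma(v)=\tfrac{B+1}3s(v)+\sigma J(v),\qquad\text{where } J(v)\ge\tfrac B{18}\|v\| .
\end{equation}
\end{lemma}
\begin{proof}
The function is smooth away from the origin and positively homogeneous of degree two. So it is $C^1$, with zero gradient at the origin. At $v\ne0$, the derivatives in a direction $d$ satisfy $|s'|,|q'|\le q(d)$ and $0\le q''\le q(d)^2/q(v)$, because $q$ comes from an inner product. As $|s|\le q$, we get $|(sq)''|=|2s'q'+sq''|\le3q(d)^2$. Therefore
\[
\tfrac16q(d)^2\le\varphi_\sigma''\le\tfrac12q(d)^2 .
\]
Assumption~\ref{ass:problem} follows from $q(d)\ge\|d\|$ and $q(e_\ell)^2=2$. Finally, $\nabla q=(v+s\one)/q$ gives~\eqref{eq:push} with $J=\frac1{18}(Bq+(B+1)s^2/q)$ and $J(0)=0$.
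\end{proof}

Let $\theta$ be a unit vector with $\theta^\top W=\lambda\theta^\top$, and give agent $i$ the cost $f_i=\varphi_{\sign\theta_i}$. Define
\[
a=1-\lambda+\alpha\lambda\tfrac{B+1}3,\qquad R=\sum_i\theta_i^2\|r_i\|^2,\qquad Y=\sum_i|\theta_i|\,\|y_i\| .
\]
The next lemma uses an indefinite Lyapunov function, in the manner of Chetaev.

\begin{lemma}\label{lem:chetaev}
Suppose that a function $Z\ge0$ of the state and numbers $h,k,\gamma>0$ satisfy
\begin{gather}
Z\le hY^2,\qquad \E_tZ^+\ge(1-\pi k)Z+4\pi NR,\label{eq:Z}\\
\max\{k,2|a|\}\le\gamma\le\min\Big\{\frac B2,\frac{\alpha^2B}{1296h}\Big\}.\label{eq:gamma}
\end{gather}
If all agents start at the same point, then $\E\|r(t)\|^2\ge2\gamma(1+\pi\gamma)^tZ(0)$.
\end{lemma}
\begin{proof}
Put $\nu=B^{-1/2}\sum_i\theta_is(x_i)$ and $\rho=B^{-1/2}\sum_i\theta_is(r_i)$. By Cauchy--Schwarz, $\rho^2\le NR$ and $\rho^2\le\|r\|^2$. From $\theta^\top W=\lambda\theta^\top$ and~\eqref{eq:push},
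\[
-(\rho+a\nu)=\frac\alpha{\sqrt B}\sum_i|\theta_i|J(y_i)\ge\frac{\alpha\sqrt B}{18}Y .
\]
Hence $Z\le\frac{648h}{\alpha^2B}(\rho^2+a^2\nu^2)$, and~\eqref{eq:gamma} yields
\begin{equation}\label{eq:rho}
\rho^2\ge2\gamma Z-\gamma^2\nu^2/4 .
\end{equation}
The blocks are scalar, so $s(d_i)^2=\|d_i\|^2$. Independence and $\pi\le1/B$ then give
\[
\E_t(\nu^+)^2\le(\nu+\pi\rho)^2+\pi R/B\le\nu^2+2\pi\nu\rho+2\pi NR/B .
\]
Let $\Psi=Z-\gamma\nu^2$. Using~\eqref{eq:Z} with $k\le\gamma\le B/2$, then $NR\ge\rho^2$ and $2\gamma\nu\rho\le2\rho^2+\gamma^2\nu^2/2$, and finally~\eqref{eq:rho}, we obtain
\[
\frac{\E_t\Psi^+-\Psi}\pi\ge-\gamma Z+3NR-2\gamma\nu\rho\ge-\gamma Z+\rho^2-\frac{\gamma^2\nu^2}2\ge\gamma\Psi .
\]
Since $\lambda\ne1$, we have $\theta^\top\one=0$, so $\nu(0)=0$. Thus $\E\Psi(t)\ge(1+\pi\gamma)^tZ(0)$. By~\eqref{eq:rho}, $\|r\|^2\ge\rho^2\ge2\gamma\Psi$.
\end{proof}

\begin{lemma}\label{lem:div}
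Every $\alpha\ge\Gamma\psi$ is divergent.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:quaddiv} and $L\ge B/2$, we may assume $\alpha\le4/\eta$ and $\alpha B\lambda_-\le4$. By~\eqref{eq:noise} and Young's inequality,
\begin{align*}
\E_t\|y_i^+\|^2&\ge\|y_i\|^2+\pi\sum_j\big(2w_{ij}\ip{y_i}{r_j}+\tfrac12w_{ij}^2\|r_j\|^2\big)\\
&\ge(1-4\pi N)\|y_i\|^2+\tfrac{\pi\eta^2}4\|r_i\|^2 .
\end{align*}
So $Z=h\sum_i\theta_i^2\|y_i\|^2$ satisfies~\eqref{eq:Z} with $h=16N/\eta^2$ and $k=4N$.

Take $\gamma=\alpha^2B/\Gamma$. The upper bounds in~\eqref{eq:gamma} hold because $\alpha^2\le16/\eta^2\le\Gamma/2$ and $1296h\le\Gamma$. From~\eqref{eq:psi2} and $\psi\le\alpha/\Gamma$ we get $1\le\alpha^2B/\Gamma^2+8/\Gamma$, so $\gamma\ge\Gamma/2\ge\max\{k,16\}$. If $\lambda<0$, then $|a|\le2+\alpha B|\lambda|/2\le4$. If $\lambda\ge0$, then $\lambda\le\alpha/(2\Gamma)$, so $|a|\le1+\gamma/4$. In both cases $2|a|\le\gamma$. Now apply Lemma~\ref{lem:chetaev} with any nonzero common starting point.
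\end{proof}

\subsection{Reaching the equilibrium}
\begin{lemma}\label{lem:equilibrium}
An equilibrium exists whenever
\begin{equation}\label{eq:exist}
1-\lambda+\alpha L\lambda>0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Phi(y)=\alpha\sum_if_i(y_i)$ and let $Q$ be the pseudoinverse of $I-W$. The conjugate $\Phi^*$ is differentiable and $1/(\alpha L)$-strongly convex. On the subspace $\sum_iu_i=0$ we have $WQ\succeq\frac\lambda{1-\lambda}I$. By~\eqref{eq:exist}, $\Phi^*(u)+\frac12\ip u{WQu}$ is strongly convex there. Its minimizer satisfies $\nabla\Phi^*(u)+WQu=\one\otimes v$ for some $v$. Then $x^\circ=\one\otimes v-Qu$ satisfies $\nabla\Phi(Wx^\circ)=u=(W-I)x^\circ$.
\end{proof}

In the rest of this subsection we assume~\eqref{eq:exist} and $\alpha\le1/16$, so that $\mu\le1/96$ and $c\ge191/192$. Let $y^\circ=Wx^\circ$. Replace $x$ by $x-x^\circ$, and $f_i(v)$ by $f_i(y_i^\circ+v)-f_i(y_i^\circ)-\ip{\nabla f_i(y_i^\circ)}v$. This leaves the residual unchanged, so we may assume $x^\circ=0$, $f_i(0)=0$ and $\nabla f_i(0)=0$. Put
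\[
F(y)=\alpha\sum_i\big(f_i(y_i)-\tfrac m2\|y_i\|^2\big)\ge0,\qquad u=\nabla F(y),\qquad A=I-(1-\mu)W .
\]
Then $r=-Ax-u$. Extend all sequences by zero to $t<0$. By~\eqref{eq:noise},
\begin{equation}\label{eq:solution}
x=x^0+\mathcal T(\xi-\pi u),\qquad x^0(t)=(I-\pi A)^tx(0),\qquad(\mathcal Tv)(t)=\sum_{j\ge1}(I-\pi A)^{j-1}v(t-j).
\end{equation}
For a horizon $T$, let $\ip v{v'}_T=\sum_{t=0}^Tc^{-t}\E\ip{v(t)}{v'(t)}$, with associated norm $\|\cdot\|_T$.

Choose parameters
\begin{equation}\label{eq:params}
\iota\in\{0,1\},\qquad\tau\ge2/g,\qquad0<\varepsilon<1,\qquad0<\kappa\le\frac{1-\varepsilon}{\alpha(1-m)B}.
\end{equation}
Put $b=1-\pi/\tau$, $H_1=\iota/\pi+1/\tau$, and $H_j=b^{j-1}/\tau$ for $j\ge2$. With $h_k=H_k-H_{k+1}>0$, our multiplier is
\[
(\mathcal Mv)(t)=\sum_{k\ge1}h_k\big(v(t)-c^kv(t-k)\big).
\]
The next lemma is the key step. It removes a noise term $\zeta$ at a cost proportional to $\alpha$ rather than to $\alpha B$.

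\begin{lemma}\label{lem:multiplier}
Let $\zeta(t)=\sum_{j\ge1}C_j\xi(t-j)$, where the $C_j$ are deterministic $N\times N$ matrices. Then
\[
\ip u{\mathcal M(y-\kappa u)-\zeta}_T\ge-\frac{\alpha\Lambda}{2\varepsilon}\|r\|_T^2,\qquad\text{where }\ \Lambda=\pi\max_i\sum_{j\ge1}\frac{\|C_je_i\|^2}{c^jH_j}.
\]
\end{lemma}
\begin{proof}
Every nonnegative sequence $V$ that vanishes for $t<0$ satisfies
\begin{equation}\label{eq:telescope}
\sum_{t=0}^Tc^{-t}\big(V(t)-c^kV(t-k)\big)\ge0 .
\end{equation}
Let $\kappa_0=\kappa/(1-\varepsilon)$, $v=y-\kappa_0u$ and $V=F(y)-\frac{\kappa_0}2\|u\|^2$. Lemma~\ref{lem:prelim}(i), applied to the summands of $F$, gives
\[
V\ge0,\qquad\ip uv\ge V,\qquad\ip{u(t)}{v(t)-v(t-k)}\ge V(t)-V(t-k).
\]
Combining the last two with weights $1-c^k$ and $c^k$, and using~\eqref{eq:telescope}, we get
\begin{equation}\label{eq:first}
\ip u{\mathcal M(y-\kappa_0u)}_T\ge0 .
\end{equation}

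Next put $\zeta_k(t)=\varepsilon^{-1}\sum_{j=1}^kC_j\xi(t-j)/H_j$, so that $\sum_kh_k\zeta_k=\zeta/\varepsilon$. By convexity,
\begin{equation}\label{eq:convex}
\ip{u(t)}{y(t)-c^ky(t-k)-\zeta_k(t)}\ge F(y(t))-F\big(c^ky(t-k)+\zeta_k(t)\big).
\end{equation}
The point $y(t-k)$ is determined before any of the draws in $\zeta_k(t)$. We may therefore remove the terms $\xi_i(t-j)$ from $\zeta_k(t)$ one at a time, latest round first. At each step we condition on the earlier rounds and on the other agents' draws in the same round, and apply Lemma~\ref{lem:prelim}(ii) to each summand of $F$. Together with $F(c^ky)\le c^kF(y)$, this gives
\[
\E F\big(c^ky(t-k)+\zeta_k(t)\big)\le c^k\E F(y(t-k))+\frac{\alpha\pi}{2\varepsilon^2}\sum_{j=1}^k\sum_i\frac{\|C_je_i\|^2}{H_j^2}\E\|r_i(t-j)\|^2 .
\]
Multiply~\eqref{eq:convex} by $c^{-t}h_k$, take expectations, and sum over $t$ and $k$. By~\eqref{eq:telescope} and $\sum_{k\ge j}h_k=H_j$,
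\begin{equation}\label{eq:second}
\ip u{\mathcal My-\zeta/\varepsilon}_T\ge-\frac{\alpha\Lambda}{2\varepsilon^2}\|r\|_T^2 .
\end{equation}
Add~\eqref{eq:first} and~\eqref{eq:second} with weights $1-\varepsilon$ and $\varepsilon$.
\end{proof}

We now pass to the frequency domain. To each eigenvalue $w$ of $W$ we associate
\[
w'=w/c,\qquad\beta=(1-\mu)(1-w)/c\in\big[\tfrac{1-w}2,\,1-w\big].
\]
The corresponding eigenvalue of $I-\pi A$ is $c(1-\pi\beta)\in[0,c]$, and $\beta\ge1/\tau$ unless $w=1$. The \emph{symbol} of a causal convolution with kernel $(g_j)_{j\ge0}$ is $\sum_jg_jz^j$. On the eigenspace of $w$, the symbols of $\mathcal T$ and $\mathcal M$ are, respectively,
\begin{equation}\label{eq:symbols}
\frac z{1-(1-\pi\beta)cz}=\frac\omega{\pi c(1+\beta\omega)},\qquad
(1-cz)\sum_{j\ge1}H_j(cz)^{j-1}=\frac\iota{\pi+\omega}+\frac1{\tau+\omega},
\end{equation}
where $\omega=\pi cz/(1-cz)$. All symbols below are analytic in $|z|<1/c$. We evaluate them on the circle $|z|=c^{-1/2}$, on which $\omega$ is bounded and $\re\omega\ge-\pi/2$.

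Let $\mathcal G$ and $\mathcal G'$ have symbols $G$ and $G'$. Truncating the input at $T$ and applying Parseval's identity gives two standard facts. If $|G|\le K$ on the circle for all $w$, then $\|\mathcal Gv\|_T\le K\|v\|_T$. If $\re G\ge\delta|G'|^2$ there, with $\delta\ge0$, then $\ip v{\mathcal Gv}_T\ge\delta\|\mathcal G'v\|_T^2$.

For $\vartheta\in\{\pi,\tau\}$, put $D=|1+\beta\omega|^2$, $\phi_\vartheta=\re\frac1{\vartheta+\omega}$ and
\begin{equation}\label{eq:E}
E_\vartheta\triangleq D\re\Big[\frac1{\vartheta+\omega}\Big(\frac{w'\omega}{1+\beta\omega}+\kappa\Big)\Big]
=w'\big(1-\vartheta\phi_\vartheta+\beta|\omega|^2\phi_\vartheta\big)+\kappa\phi_\vartheta D .
\end{equation}

\begin{lemma}\label{lem:criterion}
Assume $\alpha\le1/16$, \eqref{eq:exist} and~\eqref{eq:params}. Suppose that $\iota E_\pi+E_\tau\ge250\alpha\chi\tau/\varepsilon$ for every eigenvalue $w$ and every $\omega$ with $\re\omega\ge-\pi/2$. Then $\alpha$ is safe.
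\end{lemma}
\begin{proof}
Here $K$ denotes constants independent of $T$ and $x(0)$. Let $\tilde u$ be the image of $u$ under the convolution with symbol $1/(1+\beta\omega)$. Then $\|u\|_T\le K\|\tilde u\|_T$. Also $\|x^0\|_T\le K\|x(0)\|$.

\emph{Step 1: the residual.} By~\eqref{eq:solution}, $r=-Ax^0-A\mathcal T\xi+(\pi A\mathcal T-I)u$. The last term is the image of $\tilde u$ under the symbol $(z-1)/(1-cz)$, whose modulus on the circle is $c^{-1/2}$. Each eigenvalue $a$ of $A$ lies in $[\mu,2-\mu]$ and satisfies
\[
\pi(1-\pi)\sum_{j\ge1}c^{-j}a^2(1-\pi a)^{2j-2}=\frac{(1-\pi)a^2}{2a-\mu-\pi a^2}\le\frac{a+\mu}2 .
\]
Indeed, the inequality is equivalent to $\mu(a-\mu)+\pi a^2(2-\mu-a)\ge0$. The $\xi_i(t)$ are uncorrelated and $A_{ii}\le1$, so~\eqref{eq:noise} gives $\|A\mathcal T\xi\|_T^2\le\frac{1+\mu}2\|r\|_T^2\le\frac9{16}\|r\|_T^2$. Since $16/c\le17$, it follows that
\begin{equation}\label{eq:residual}
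\|r\|_T\le\sqrt{17}\,\|\tilde u\|_T+K\|x(0)\| .
\end{equation}

\emph{Step 2: the noise.} Take $\zeta=\mathcal MW\mathcal T\xi$. By~\eqref{eq:symbols}, its kernel $C_j$ acts on the eigenspace of $w$ as $wc^{j-1}(H-H*P)_j$. Here $P_k=\pi\beta(1-\pi\beta)^{k-1}$, and both $H$ and $P$ are indexed from $1$. If $w=1$, then $P=0$. Otherwise $0\le1-\pi\beta\le b$. Since $b\ge3/4$ and $\beta\le2$, in both cases
\[
\sum_jH_j\le\frac2\pi,\qquad\sum_jb^{-(j-1)/2}H_j\le\frac3\pi,\qquad\sum_kb^{-k}P_k^2\le\frac{\pi\beta}b\le\frac{8\pi}3 .
\]
The sequences $H$ and $H*P$ are nonnegative, and $H_j\ge b^{j-1}/\tau$. Young's convolution inequality therefore gives
\[
\pi\sum_j\frac{(H-H*P)_j^2}{H_j}\le\pi\sum_jH_j+\pi\tau\sum_jb^{1-j}(H*P)_j^2\le2+24\tau\le25\tau .
\]
Expanding $We_i$ in eigenvectors of $W$ yields $\Lambda\le25\chi\tau/c\le26\chi\tau$.

\emph{Step 3: conclusion.} By~\eqref{eq:solution},
\[
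\mathcal M(y-\kappa u)-\zeta=\mathcal MWx^0-\mathcal M(\pi W\mathcal T+\kappa I)u .
\]
The symbol of $\mathcal M(\pi W\mathcal T+\kappa I)$ has real part $(\iota E_\pi+E_\tau)/D$. So the hypothesis, Lemma~\ref{lem:multiplier} and~\eqref{eq:residual} give
\[
\frac{250\alpha\chi\tau}\varepsilon\|\tilde u\|_T^2\le\frac{13\alpha\chi\tau}\varepsilon\big(\sqrt{17}\,\|\tilde u\|_T+K\|x(0)\|\big)^2+K\|x(0)\|\,\|\tilde u\|_T .
\]
As $13\cdot17<250$, we get $\|\tilde u\|_T\le K\|x(0)\|$. Bounds of the same form follow for $u$, $r$ and $\xi$, and then for $x$ by~\eqref{eq:solution}. In particular, $c^{-T}\E\|x(T)\|^2\le K\|x(0)\|^2$.
\end{proof}

To check the hypothesis, we use the following consequences of $\re\omega\ge-\pi/2$ and $\pi\beta\le1$:
\begin{equation}\label{eq:facts}
D\ge\tfrac14,\qquad D\ge\beta^2|\omega|^2,\qquad0<\phi_\vartheta\le\frac1{\vartheta-\pi/2}.
\end{equation}
If $w<1$, they give $|\tau+\omega|\le3\tau\sqrt D$, while $\re(\tau+\omega)\ge\tau/2$. They also give $1-\tau\phi_\tau\ge-\pi\phi_\tau/2$. Since $|w'|\le2|w|$, we conclude that
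\begin{equation}\label{eq:facts2}
\phi_\tau D\ge\frac1{18\tau}\quad\text{if }w<1,\qquad\qquad E_\tau\ge(\kappa-4\pi)\phi_\tau D\quad\text{if }w\ge0 .
\end{equation}

\begin{lemma}\label{lem:safe}
A stepsize $\alpha\le1/16$ is safe if
\begin{equation}\label{eq:sufficient}
\min\Big\{1,\ \lambda_+-4\lambda_-+\frac g{144\alpha B}\Big\}\ge\frac{1000\alpha\chi}g .
\end{equation}
\end{lemma}
\begin{proof}
Take $\iota=1$, $\tau=2/g$, $\varepsilon=1/2$ and $\kappa=1/(2\alpha B)\ge8\pi$. Condition~\eqref{eq:sufficient} implies $\alpha B\lambda_-<1/576$. Hence~\eqref{eq:exist} holds and $\kappa\ge8\lambda_-$.

If $w\ge0$, then $E_\pi\ge w'+\phi_\pi(\kappa D-\pi w')\ge w$, and $E_\tau\ge\kappa\phi_\tau D/2$ by~\eqref{eq:facts2}. If $w<0$, then $\beta\ge1/2$, so $\beta|\omega|^2\le2D$. For both values of $\vartheta$ we then have
\[
E_\vartheta\ge w'+(\kappa-2|w'|)\phi_\vartheta D\ge-2|w|+\kappa\phi_\vartheta D/2 .
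\]
Thus $E_\pi+E_\tau\ge1$ for $w=1$, and $E_\pi+E_\tau\ge\lambda_+-4\lambda_-+\kappa/(36\tau)$ for $w<1$. Since $\kappa/(36\tau)=g/(144\alpha B)$, Lemma~\ref{lem:criterion} applies.
\end{proof}

\subsection{The critical stepsize}
We can now state the main result. Let $\varrho(\alpha)$ be the supremum of $\limsup_t(\E f(\bx(t))-f^\star)^{1/t}$ over all starting points and all problems satisfying Assumption~\ref{ass:problem} whose local costs share a minimizer.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:problem}--\ref{ass:random} hold, with $N,B\ge2$ and $0<m\le1/6$. Let $\psi=\lambda+\sqrt{\lambda^2+1/B}$ and $\Gamma=3\cdot10^4N/\eta^2$. Then
\begin{enumerate}[label=(\roman*)]
\item every $\alpha\le10^{-4}g\psi$ is safe;
\item every $\alpha\ge\Gamma\psi$ is divergent;
\item $1-2\Gamma\,\pi m\psi\le\inf_{\alpha>0}\varrho(\alpha)\le1-10^{-4}g\,\pi m\psi$.
\end{enumerate}
\end{theorem}
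\begin{proof}
(i) We have $\alpha\le1/16$ and $1000\alpha\chi/g\le\psi/10<1$. By~\eqref{eq:psi2}, $g/(144\alpha B)\ge3(\psi-2\lambda)>0$. Hence the second entry of the minimum in~\eqref{eq:sufficient} is at least $\lambda+(\psi-2\lambda)/2=\psi/2$ if $\lambda\ge0$, and at least $3\psi$ if $\lambda<0$. So Lemma~\ref{lem:safe} applies.

(ii) This is Lemma~\ref{lem:div}.

(iii) The upper bound follows from (i) and the smoothness of $f$. For the lower bound, (ii) allows us to assume $\alpha<\Gamma\psi$. The costs $f_i=\frac m2\|\cdot\|^2$ give $\E\bx(t)=c^t\bx(0)$, so $\varrho(\alpha)\ge c^2\ge1-2\pi\alpha m$.
\end{proof}

For a negative eigenvalue, the constant can be identified as well.

\begin{theorem}\label{thm:exact}
In the setting of Theorem~\ref{thm:main}, let $\lambda<0$ and put $\alpha^\star=(1+1/|\lambda|)/L$. Every $\alpha>\alpha^\star$ is divergent. For each $\varepsilon\in(0,1)$ there is $B_0=B_0(W,\varepsilon)$ such that, for $B\ge B_0$, every $\alpha\le(1-\varepsilon)^2\alpha^\star$ is safe.
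\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{lem:quaddiv}(i). For the second, put $\kappa^\star=|\lambda|/(1+|\lambda|)$, $\kappa=\kappa^\star/(1-\varepsilon)$ and $\iota=0$. Fix $\tau\ge2/g$ with $16/\tau\le(\kappa-\kappa^\star)/2$. Then~\eqref{eq:exist} and~\eqref{eq:params} hold. Moreover, $\alpha$, $\mu$ and $\pi$ are $O(1/B)$, with constants depending only on $W$.

If $w<0$, then $\beta\ge1/2$, and~\eqref{eq:facts} gives
\[
\frac{1-\tau\phi_\tau}{\phi_\tau}+\beta|\omega|^2=\frac{D-1-\beta\re\omega}\beta+\frac{(\im\omega)^2}{\tau+\re\omega}\le\frac D\beta+\frac{8D}\tau .
\]
Since $|w'|/\beta\le\kappa^\star/(1-\mu)$, equation~\eqref{eq:E} yields
\[
E_\tau\ge\Big(\kappa-\frac{\kappa^\star}{1-\mu}-\frac{16}\tau\Big)\phi_\tau D .
\]
If $0\le w<1$, then $E_\tau\ge(\kappa-4\pi)\phi_\tau D$. In both cases $\phi_\tau D\ge1/(18\tau)$. If $w=1$, then $E_\tau=w'(1-\tau\phi_\tau)+\kappa\phi_\tau$ is affine in $\phi_\tau$. Checking the endpoints in~\eqref{eq:facts} gives $E_\tau\ge\min\{1,(\kappa-\pi)/\tau\}$ once $\pi<\kappa$.

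So, for large $B$, $E_\tau$ is bounded below by a positive constant that depends only on $W$ and $\varepsilon$. As $\alpha=O(1/B)$, Lemma~\ref{lem:criterion} applies.
\end{proof}

\begin{remark}[Gain over whole vectors]
Take $p=1$ and, following~\cite[Remark~1]{FN20}, charge $B$ rounds for each full-vector update $x_i^+=y_i-\alpha\nabla f_i(y_i)$. That iteration contracts by $1-m/L$ when $\alpha=1/L$. It needs $\alpha<2/L$ on the cost of Lemma~\ref{lem:quaddiv}(i), whose curvatures are $m$ and $L$. Its best worst-case factor per round is therefore $1-\Theta(m/B^2)$. By Theorem~\ref{thm:main}(iii), on a fixed network the block method improves the exponent by a factor $\Theta(B\psi)$. This is $\Theta(1)$ if $\lambda<0$, $\Theta(\sqrt B)$ if $\lambda=0$, and $\Theta(B)$ if $\lambda>0$. The comparison concerns rates only. When the local minimizers differ, the stepsize also affects the bias of $x^\circ$.
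\end{remark}

\section{Examples}
Consider a ring with an even number $N\ge4$ of agents, self-weights $\eta$ and neighbor weights $(1-\eta)/2$. Here $\lambda=2\eta-1$. With the Metropolis weights $\eta=1/3$, the critical stepsize is asymptotically $4/L$, only twice that of the full-vector method. With the lazy weights $\eta=1/2$ it has order $1/\sqrt B$, and with $\eta=2/3$ it has order $1$. On any network, replacing $W$ by $(I+W)/2$ makes $\lambda$ positive and so restores a gain of order $B$.

The gap between quadratic and general costs also occurs on directed networks. The proof of Proposition~\ref{prop:quad} needs only $W+W^\top\succeq2WW^\top$. For $\lambda=0$ and $\alpha\le4/\eta$, the proof of Lemma~\ref{lem:div} uses a left null vector of $W$ but not symmetry. Both proofs apply to the directed even ring with weights $1/2$. There, all quadratic problems converge for $\alpha\le1$, while every $\alpha\in[\Gamma/\sqrt B,\,8]$ is divergent.

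For exact averaging we can also determine the dependence on $N$.

\begin{proposition}\label{prop:complete}
Let $W=\frac1N\one\one^\top$ and $B\ge8N$. Every $\alpha\le10^{-3}\sqrt{N/B}$ is safe, and every $\alpha\ge3\cdot10^4\sqrt{N/B}$ is divergent.
\end{proposition}
\begin{proof}
Here $\lambda=0$, $g=1$ and $\chi=\eta=1/N$, so the first claim follows from Lemma~\ref{lem:safe}.

For the second, Lemma~\ref{lem:quaddiv}(ii) allows us to assume $\alpha\le4N\le B/2$. Let $\theta$ have $\lfloor N/2\rfloor$ positive and $\lfloor N/2\rfloor$ negative entries, all of the same modulus. Then $NR\le2\|r\|^2$ and $Y^2\ge N\|\bx\|^2/2$. The costs $\varphi_{\sign\theta_i}$ average to $q^2/6$, so the mean of the $r_i$ is $-\frac\alpha3(\bx+s(\bx)\one)$.

Let $P$ be the orthogonal projection of $\R^B$ onto $\one^\perp$. We have $\E_t\|P\xi_i\|^2\ge\pi(1-1/B-\pi)\|r_i\|^2\ge\frac\pi2\|r_i\|^2$. Hence $Z=16N^2\|P\bx\|^2$ satisfies
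\[
\E_tZ^+\ge(1-\pi\alpha/3)^2Z+8\pi\|r\|^2 ,
\]
and~\eqref{eq:Z} holds with $h=32N$ and $k=\alpha$. Since $a=1$, the choice $\gamma=\max\{2,\alpha\}$ satisfies~\eqref{eq:gamma}. Apply Lemma~\ref{lem:chetaev} with the common starting point $e_1$.
\end{proof}

\section{Conclusions}
For smooth unconstrained problems with symmetric weights and uniform sampling, the Euclidean Distributed Block Proximal Method keeps the rate factor of~\cite{FN20} for stepsizes up to order $\lambda+\sqrt{\lambda^2+1/B}$, and no further. Within this class, the worst-case advantage of block communication is thus decided by the smallest eigenvalue of the weight matrix. Our examples have unbounded gradients, so they do not contradict the bound of~\cite{FN20}; they limit what can be proved once its additive error is removed. Divergence is established in expectation, not almost surely. We leave open the sharp dependence on $N$ for general graphs and a full classification of directed networks.

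\end{document}
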